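# Tight Bounds for Agnostic Active Learning of Monophonic Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many label queries are needed to classify the vertices of a graph almost as well as the best monophonic halfspace. Bressan, Esposito and Thiessen (2024) showed that $O(h+\omega+\log D)$ queries suffice in the realizable case, where $h$, $\omega$ and $D$ are the hull number, clique number and diameter. They asked for a similar result in the agnostic case. We prove that their bound does not carry over: a single wrong label can force $\Omega(h\omega)$ queries, and arbitrary noise can force $\Omega(hD)$. We then determine the full trade-off with the approximation ratio $\alpha>1$. On graphs with at most $n$ vertices, under a polynomial lower bound on $n$, the worst-case query complexity is

$$
\Theta\left(h+\omega+\log D+\frac{h\omega}{\alpha}+h\min\Big\{D,\frac{\log (n/h)}{\log 2\alpha}\Big\}+\frac{\min\{h,\omega\}}{(\alpha-1)^2}\right).
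$$

The upper bound holds for every connected graph and is attained in polynomial time. It rests on a partition of the vertices into $h$ sequences, along each of which every halfspace is a threshold outside a window of at most $2\omega$ vertices.

## 1 Introduction

We study active classification of the vertices of a known graph when the labels are arbitrary. The benchmark is the class of *monophonic halfspaces*: the vertex sets $H$ such that both $H$ and its complement contain every induced path between two of their vertices.

Bressan, Esposito and Thiessen (2024) showed that few queries identify such a halfspace. Their algorithm queries a hull set, finds a cut edge by binary search, and inspects the common neighbours of its endpoints. These steps cost $O(h)$, $O(\log D)$ and $O(\omega)$ queries. Each step trusts every answer, and they left open whether a similar result holds in the agnostic setting.

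Let us make the question precise. The learner queries a hidden labeling $y\colon V\to\{0,1\}$ and outputs a labeling of all vertices. It may make $\alpha$ times as many errors as the best halfspace. If $y$ is a halfspace, this requires exact recovery, so the realizable problem is a special case.

### Our Contributions

1. We construct a chordal graph of diameter 4 on which **one wrong label** forces $\Omega(h\omega/\alpha)$ queries. For $h=\omega$ and constant $\alpha$, the cost rises from $O(\sqrt n)$ to $\Omega(n)$.

2. We construct bipartite planar graphs that require $\Omega(hD)$ queries for any prescribed ratio $\alpha$. Thus no finite ratio preserves the logarithmic dependence on the diameter.

3. We show that ratio $1+\varepsilon$ requires $\Omega(\min\{h,\omega\}/\varepsilon^2)$ queries, even if the output need not be a halfspace.

4. We give a polynomial-time learner whose cost is, up to an absolute constant, the realizable cost plus these three terms, with $D$ replaced by $\log(n/h)/\log 2\alpha$ when that is smaller. It does not need to know the amount of noise.

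The main technical tool is an ordering of the vertices by growing convex hulls. It splits the graph into $h$ *strands*. After the first $2\omega$ vertices of each strand are removed, any given halfspace is constant on all strands but one.

**Organization of the manuscript.** Sections 2 and 3 cover earlier work and notation. Section 4 gives the main results and the hard graphs. Section 5 states the structural lemmas, and Section 6 describes the learner. The appendices contain the proofs.

## 2 Further Related Work

Thiessen and Gärtner (2021) studied active learning of geodesic halfspaces. Bressan, Chepoi, Esposito and Thiessen (2025) sharpened the 2024 results on monophonic halfspaces in terms of the VC dimension, and gave a polynomial-time algorithm for empirical risk minimization (ERM). The active learning bounds in these papers assume realizability. Dasarathy et al. (2015) handle independent label noise on graphs by repeating queries, which does not help against a fixed wrong label. Bressan et al. (2026) consider corruptions of the graph itself.

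For a general class with VC dimension $d$ and star number $\mathfrak s$, Hanneke (2025) attains excess error rate $\xi$ with $O(d\nu^2/\xi^2)+\widetilde O(d\min\{\mathfrak s,1/\xi\})$ queries, where $\nu$ is the optimal error rate. Choosing $\xi$ to obtain a ratio requires knowing $\nu$. Soltani Moakhar et al. (2026) attain ratio $1+\varepsilon$ without this knowledge, using $\widetilde O(d\theta^2/\varepsilon^2)$ queries, where $\theta$ is the disagreement coefficient. On our first hard graph, $d=\Omega(\omega)$ and $\mathfrak s,\theta=\Omega(h\omega)$. For constant ratio these bounds therefore give nothing better than $h\omega^2$.

The closest work in spirit is by Tao (2025), who studies the same error criterion for monotone classifiers on point sets of width $t$. He obtains expected ratio 2 with $O(t\log(1+n/t))$ expected queries, and shows that ratio $1+\varepsilon$ costs $\widetilde\Theta(t/\varepsilon^2)$. Our strands resemble the chains of such a point set, with two differences. Our term $h\log(n/h)$ is caused entirely by noise, and our coefficient of $1/\varepsilon^2$ can be much smaller than the number of strands.

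We borrow three standard ideas: the biased-coin lower bound for agnostic active learning (Kääriäinen, 2006; Beygelzimer et al., 2009), the depth-first linearization of a graph (Herbster et al., 2008), and the interval-covering argument behind the Hardy–Littlewood maximal inequality.

## 3 Preliminaries

Let $G=(V,E)$ be connected, with $n\ge2$ vertices, clique number $\omega$ and diameter $D$. For $Z\subseteq V$, let $N(Z)$ be the set of vertices outside $Z$ with a neighbour in $Z$. Logarithms are binary unless indicated, and we identify sets with their indicator functions.

A set is *convex* if it contains every induced path between two of its vertices. Convex sets are connected. A *halfspace* is a convex set with convex complement; this includes $\emptyset$ and $V$. The hull $\operatorname{conv}(X)$ is the smallest convex superset of $X$. A *hull set* is a set whose hull is $V$, and $h$ is the minimum size of a hull set. Throughout,

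$$w=2\omega,\qquad k=\min\{h,\omega\}.$$

Write $d(f,g)$ for Hamming distance. For the hidden labeling $y$, let $\operatorname{err}(f)=d(f,y)$. Fix a halfspace $H^*$ of minimum error, and let $\operatorname{opt}=\operatorname{opt}(y)=\operatorname{err}(H^*)$.

An *$\alpha$-learner* is a randomized adaptive algorithm that, for every $y$, outputs a labeling $f$ with $\operatorname{err}(f)\le\alpha\operatorname{opt}$ with probability at least $2/3$. We denote by $\operatorname{qc}_\alpha(G)$ the least worst-case number of queries of an $\alpha$-learner on $G$.

We use the following known facts.

- **(F1)** (Duchet, 1988.) A set $X$ is convex if and only if $N(Z)$ is a clique for every component $Z$ of $G-X$.
- **(F2)** (Dourado et al., 2010.) Hulls and a minimum hull set are computable in polynomial time.
- **(F3)** (Bressan et al., 2024.) If $\operatorname{opt}=0$, then $y$ can be recovered in polynomial time with $O(h+\omega+\log D)$ queries.
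- **(F4)** (Bressan et al., 2025.) Given a multiset of labeled vertices, a halfspace with fewest disagreements is computable in polynomial time.
- **(F5)** (Talagrand, 1994.) For a set family of VC dimension at most $d$, where $d\ge1$, a uniform sample of size $O(d/\gamma^2)$ estimates the densities of all members within $\gamma$, with probability at least $0.9$.

By (F1), $V\setminus Z$ is convex whenever $N(Z)$ is a clique. Also, $H$ is a halfspace exactly when its two *borders* $N(H)$ and $N(\overline H)$ are cliques. We call their union $U(H)$ the *frame* of $H$. It has at most $w$ vertices.

## 4 Agnostic Active Learning

For $\alpha>1$, define

$$
\Phi=h+\omega+\log D+\frac{h\omega}{\alpha}+h\min\Big\{D,\frac{\log(n/h)}{\log2\alpha}\Big\}+\frac{k}{(\alpha-1)^2}.
$$

Our main result is that $\Phi$ is the worst-case query complexity. All implied constants are absolute.

**Theorem 1 (Query complexity).** *Let $h,\omega\ge2$, $D\ge5$, $\alpha>1$ and $n\ge2\max\{h\omega,D,k/(\alpha-1)^3\}$. Among connected graphs whose order, hull number, clique number and diameter are at most $n,h,\omega,D$, the maximum of $\operatorname{qc}_\alpha(G)$ is $\Theta(\Phi)$.*

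Some condition on $n$ is necessary, because $n$ queries always suffice. We do not claim tightness outside the stated range. The upper bound needs no such condition.

**Theorem 2 (Poly-time agnostic active learning).** *There is an algorithm that, given a connected graph and $\alpha>1$, is an $\alpha$-learner with $O(\Phi)$ queries and polynomial running time.*

The output is an arbitrary labeling. Replacing it by the nearest halfspace, using (F4), changes the ratio from $\alpha$ to $2\alpha+1$. Hence, for $\alpha\ge4$, Theorem 1 also holds for learners that must output a halfspace.

**Lower bounds.** Each of the last three terms of $\Phi$ comes from its own construction.

For the first, take disjoint cliques $Q_1,\dots,Q_h$ of size $\omega-1$. Add a root adjacent to all their vertices and, for each $i$, a *tip* $x_i$ adjacent exactly to $Q_i$. Every set $\{x_i\}\cup M$ with $M\subseteq Q_i$ is a halfspace. Without noise, the tips reveal which clique needs inspection. If the label of $x_i$ is flipped, the learner must search all cliques for $M$.

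**Theorem 3 (One wrong label).** *For $h,\omega\ge2$, this chordal graph has $h\omega+1$ vertices, clique number $\omega$, diameter 4 and hull number at most $h$. Every $\alpha$-learner needs at least $\max\{h/3,\ h\omega/(24\alpha)\}$ queries on it, even under the promise $\operatorname{opt}\le1$.*

For the second construction, call a copy of $K_{2,m}$ a *bead*. Its two distinguished vertices are its *poles*, and the other $m$ form its *middle*. Let $\gamma=\lfloor4\alpha\rfloor+1$. A *leg* consists of beads $1,\dots,\ell$, where bead $j$ has poles $a_j,b_j$ and a middle of size $\gamma^j$, together with the edges $b_ja_{j+1}$. Take $h$ legs and join each pole $b_\ell$ to a common root. Each middle is so large that the adversary can afford to mislabel all earlier beads of its leg.

**Theorem 4 (Linear dependence on the diameter).** *For $h\ge2$ and $\ell\ge1$, this bipartite planar graph has at most $4h(5\alpha)^\ell$ vertices, diameter $6\ell$ and hull number at most $h$. It satisfies $\operatorname{qc}_\alpha(G)\ge h\ell/3$.*

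For the third, take $k$ beads with $\lceil\varepsilon^{-3}\rceil$ vertices each, and join one pole from each bead into a clique.

**Theorem 5 (Ratios close to one).** *For $k\ge2$ and $0<\varepsilon\le1/100$, this graph has clique number $k$, diameter 5 and hull number at most $k$. It satisfies $\operatorname{qc}_{1+\varepsilon}(G)=\Omega(k/\varepsilon^2)$.*

## 5 Structural Lemmas

Fix a minimum hull set $s_1,\dots,s_h$. Let $C_0=\emptyset$ and $C_i=\operatorname{conv}\{s_1,\dots,s_i\}$. The *strands* are the sets

$$L_i=C_i\setminus C_{i-1}.$$

They partition $V$, and $s_i\in L_i$ by minimality. Order $L_i$ by nondecreasing $|\operatorname{conv}(C_{i-1}\cup\{v\})|$, breaking ties arbitrarily.

For $i\ge2$, fix a shortest path from $s_1$ to $s_i$. Its vertices in $L_i$ are the *anchors* of $L_i$; there are at most $D$ of them. All these objects are computable in polynomial time by (F2).

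For a halfspace $H\notin\{\emptyset,V\}$, its *special strand* is $L_i$ for the least $i$ with $H(s_i)\ne H(s_1)$. The two trivial halfspaces have no special strand.

**Lemma 6 (Strands).** *Let $H$ be a halfspace. Each strand $L_i$ is a concatenation $L_i^-J_iL_i^+$ of three possibly empty intervals such that:*

1. *$H$ equals $1-H(s_i)$ on $L_i^-$ and $H(s_i)$ on $L_i^+$;*
2. *the window $J_i$ is contained in $U(H)$;*
3. *if $L_i$ is special then $J_i$ contains an anchor, and otherwise $L_i^-=\emptyset$.*

Choose an anchor $p$ in the special window, if there is one. The *sharpening* $\widetilde H$ is the labeling that equals $H(s_i)$ on each $L_i$, except that it takes the opposite value before $p$ on the special strand. It agrees with $H$ outside the windows. These are disjoint subsets of $U(H)$, so $d(H,\widetilde H)\le w$.

Concatenate the strands in the order in which a fixed depth-first traversal of $G$ first visits the vertices $s_i$. Call the resulting order the *line*. A *switch* of a labeling is a pair of consecutive vertices with different labels.

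**Lemma 7 (Few switches).** *Every sharpening has at most $4k$ switches on the line.*

The next two lemmas are needed only for large ratios. Two sets *cross* if all four intersections of the sets and their complements are nonempty.

**Lemma 8 (Nearby halfspaces).** *For a halfspace $H_0$ and an integer $r\ge1$, the union of $H\triangle H_0$ over all halfspaces $H$ with $d(H,H_0)\le r$ has size $O(h(r+\omega))$.*

**Lemma 9 (Frames).** *Crossing halfspaces have the same frame. For every halfspace $H$, the graph $G-U(H)$ has at most $h$ components, and $H$ is constant on each.*

## 6 A Polynomial-Time Agnostic Learner

All random vertices are drawn uniformly and independently from the indicated sets. To *poll* a partition of $V$, query a random vertex in each part and copy its label to the whole part.

**Lemma 10.** *If a labeling $g$ is constant on each part, then polling has expected error at most $2\operatorname{err}(g)$.*

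The learner first computes a coarse approximation, and then refines it in one of two ways depending on $\alpha$.

### 6.1 A Coarse Approximation

The procedure COARSE has an integer parameter $\beta\ge2$. If $D\le\log_\beta(n/h)$, it cuts every strand just before each anchor and polls the resulting partition. Otherwise it tries to locate the one switch of $\widetilde{H^*}$ that lies inside a strand. Call the numbers $500w\beta^j$, for integers $j\ge0$, *scales*.

1. **Select a strand.** For every strand $L$ and scale $\delta\le|L|$, query a random vertex among the first $\delta$ and one among the last $\delta$. The strand *fires* at scale $\delta$ if the answers differ. Select a strand that fires at the largest scale. If none fires, poll the strands and stop.

2. **Search it.** Number its vertices $1,\dots,|L|$. Give positions to the left of this range the label 0, and positions to the right the label 1. Start with the set $P$ of its anchors and the largest scale $\delta\le|L|$. In each round, let $x$ be a median element of $P$, and query random positions $z^-\in[x-2\delta,x-\delta)$ and $z^+\in[x+\delta,x+2\delta)$.
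   - If $z^-$ has label 1, keep in $P$ only the anchors below $x-\delta$.
   - Otherwise, if $z^+$ has label 0, keep only those above $x+\delta$.
   - Otherwise, keep only those in $(x-2\delta,x+2\delta)$, and pass to the next smaller scale.

   When $P$ is empty or the scales run out, return the last $x$. Run the search a second time with the labels of the strand complemented.

3. **Poll.** Cut the selected strand just before the two returned anchors, leave the other strands whole, and poll.

**Lemma 11.** *COARSE makes $O(h+\log D+h\min\{D,\log_\beta(n/h)\})$ queries. For an absolute integer $c_1\ge1$, its output $f$ satisfies $\operatorname{err}(f)\le c_1(\beta\operatorname{opt}+\omega)$ with probability at least $0.9$.*

### 6.2 Small Ratios

To reach ratio $1+\varepsilon$, we find a set of size $O(\operatorname{opt}+h\omega)$ inside which all necessary corrections can be made. Let $b=4k$.

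1. **Initialize.** Obtain $f$ from COARSE with $\beta=2$. Query the first $w$ vertices of every strand, or all of a shorter strand. Let $T$ be the line with these vertices deleted. By dynamic programming, find the labeling $g_0$ of $T$ with at most $b$ switches that is closest to $f$. For $X\subseteq T$, write $e(X)$ for the number of errors of $g_0$ in $X$.

2. **Mark.** Cut $T$ at strand boundaries and at switches of $g_0$. This gives at most $5h$ *segments*. A *run* is a union of consecutive segments. Let $R$ be the set of vertices marked by the following rules.

   - **(M1)** Mark the first and last $3w$ vertices of each segment.
   - **(M2)** Query $400(b+2)$ random vertices in each segment $S$. Let $\hat e(S)$ be $|S|$ times the observed error rate of $g_0$, and extend $\hat e$ additively to runs. Mark each run $X$ with $\hat e(X)\ge|X|/4$.
   - **(M3)** Call a prefix or suffix of a segment $S$ *regular* if its length is a power of two or equals $|S|$. For each anchor $p$ of the strand containing $S$, take the shortest regular prefix covering the vertices of $S$ at strand positions at most $p+w$. Likewise take the shortest regular suffix covering those at positions at least $p-w$. Query 128 random vertices in each distinct set so obtained. Mark the set if at least two of the draws are errors of $g_0$.

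3. **Correct.** Let $c_2$ be the absolute constant in inequality (1) of Appendix C.2. If $|R|\le2c_2h\omega$, query all of $R$ and use the true labels there.

   Otherwise, query $O(k/\varepsilon^2)$ random vertices of $R$. Choose a labeling $\hat g$ of $R$ with at most $3b+8$ switches, and an interval $\hat J$ of $R$ with at most $w$ vertices, minimizing the number of sample errors of $\hat g$ outside $\hat J$. Query $\hat J$. Use the true labels on $\hat J$ and use $\hat g$ on $R\setminus\hat J$.

   In both cases, output the true labels on $V\setminus T$ and $g_0$ on $T\setminus R$.

**Proposition 12.** *For $0<\varepsilon\le1$, this gives a polynomial-time $(1+\varepsilon)$-learner with $O(h\omega+\log D+h\min\{D,\log(n/h)\}+k/\varepsilon^2)$ queries.*

### 6.3 Large Ratios

For large $\alpha$ we cannot afford $w$ queries per strand. Instead, we look for a single vertex on which the coarse labeling disagrees with $H^*$. Let $\alpha\ge4000c_1$, $\beta=\lfloor\alpha/(40c_1)\rfloor$ and $r_0=3c_1\omega$. If $n\le6r_0$, query everything. Otherwise proceed as follows.

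1. Run the algorithm of (F3) to obtain $f_0$. If it fails or exceeds its time or query budget, stop it and set $f_0=0$. Obtain $f$ from COARSE with parameter $\beta$.

2. If one label occurs at most $2r_0$ times in $f$, let $f'$ be constantly the other label and set $r=3r_0$. Otherwise set $f'=f$ and $r=r_0$. In both cases, each label occurring in $f'$ occurs more than $2r$ times.

3. Let $\mathcal B$ be the family of halfspaces within distance $r$ of $f'$, and let $R=\bigcup_{H\in\mathcal B}(H\triangle f')$. Query $\lceil5|R|/\beta\rceil$ random vertices of $R$. Let $v$ be the first with $y(v)\ne f'(v)$. If there is none, skip step 4.

4. Let $\mathcal B_v=\{H\in\mathcal B:H(v)\ne f'(v)\}$. Find an inclusion-minimal member $H_-$ and an inclusion-maximal member $H_+$. Poll three partitions:
   - the singletons of $H_-\triangle H_+$, together with $H_-\cap H_+$ and $V\setminus(H_-\cup H_+)$;
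   - the singletons of $U(H_-)$, together with the components of $G-U(H_-)$;
   - the singletons of $U(H_+)$, together with the components of $G-U(H_+)$.

5. The *candidates* are $f_0,f,f'$ and the results of step 4. Partition $V$ into at most 64 parts according to the values of the candidates. Poll this partition and output the result.

**Proposition 13.** *For $\alpha\ge4000c_1$, this is a polynomial-time $\alpha$-learner with $O(\Phi)$ queries.*

Theorem 2 follows from Proposition 13 when $\alpha\ge4000c_1$, and from Proposition 12 with $\varepsilon=\min\{\alpha-1,1\}$ otherwise.

## References

- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. *ICML*, 2009.
- M. Bressan, E. Esposito, M. Thiessen. Efficient algorithms for learning monophonic halfspaces in graphs. *COLT*, 2024. arXiv:2405.00853.
- M. Bressan, V. Chepoi, E. Esposito, M. Thiessen. Efficient algorithms for learning and compressing monophonic halfspaces in graphs. arXiv:2506.23186, 2025.
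- M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.
- G. Dasarathy, R. Nowak, X. Zhu. $S^2$: An efficient graph based active learning algorithm with application to nonparametric classification. *COLT*, 2015.
- M. C. Dourado, F. Protti, J. L. Szwarcfiter. Complexity results related to monophonic convexity. *Discrete Applied Mathematics* 158, 2010.
- P. Duchet. Convex sets in graphs, II. Minimal path convexity. *Journal of Combinatorial Theory, Series B* 44, 1988.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- M. Herbster, G. Lever, M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.
- M. Kääriäinen. Active learning in the non-realizable case. *ALT*, 2006.
- A. Soltani Moakhar, T. Laoaron, F. Ghahremani, K. Banihashem, M. Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
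- M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22, 1994.
- Y. Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025. Preliminary versions in *PODS* 2018 and 2021.
- M. Thiessen, T. Gärtner. Active learning of convex halfspaces on graphs. *NeurIPS*, 2021.

## Appendix A. Proofs of the Lower Bounds

**Lemma 14.** *Let $M_1,\dots,M_t$ be disjoint vertex sets with $t\ge2$ and $|M_j|>\alpha\operatorname{opt}(M_j)$ for every $j$. Then every $\alpha$-learner needs at least $t/3$ queries, even if $y$ is promised to be one of $\emptyset,M_1,\dots,M_t$.*

*Proof.* Fix the random bits of a learner with $q$ queries, and let $f$ be its output when all answers are 0. That execution touches at most $q$ of the sets. If $y$ is any untouched set, the output is again $f$.

The labeling $f$ is acceptable for at most one of the sets. Indeed, if it were acceptable for $M_i$ and $M_j$ with $i\ne j$, then

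$$|M_i|+|M_j|\le d(f,M_i)+d(f,M_j)\le\alpha\big(\operatorname{opt}(M_i)+\operatorname{opt}(M_j)\big)<|M_i|+|M_j|.$$

So the learner succeeds on at most $q+1$ sets. Averaging over the random bits gives $q+1\ge2t/3$. This forces $q\ge1$, and hence $2q\ge2t/3$. ∎

**Proof of Theorem 3.** Every vertex lies on a shortest path between two tips, so the tips form a hull set. The other parameters are immediate. For $M\subseteq Q_i$, one border of $\{x_i\}\cup M$ lies in the clique $Q_i\cup\{x_i\}$. The other lies in the clique formed by $Q_i$ and the root. So this set is a halfspace, and $\operatorname{opt}(M)\le1$.

Applying Lemma 14 to the halfspaces $\{x_i\}\cup Q_i$ gives the bound $h/3$. This exceeds $h\omega/(24\alpha)$ when $\omega\le\alpha+1$. Otherwise, put $a=\lfloor\alpha\rfloor+1\le\omega-1$. The cliques contain

$$h\Big\lfloor\frac{\omega-1}{a}\Big\rfloor\ge\frac{h(\omega-1)}{2a}\ge\frac{h\omega}{8\alpha}$$

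disjoint sets of size $a>\alpha$, each inside a single clique. Apply Lemma 14 to these sets. ∎

**Proof of Theorem 4.** Each first pole $a_1$ is at distance $3\ell$ from the root, and every vertex lies on a shortest path between two such poles. This gives the diameter and the bound on the hull number. A leg has at most $2\ell+2\gamma^\ell\le3\gamma^\ell$ vertices, and $\gamma\le5\alpha$, which gives the bound on the order.

The first $j$ beads of a leg are separated from the rest of the graph by one edge, so they form a halfspace. The middle $M$ of bead $j$ therefore satisfies

$$\operatorname{opt}(M)\le2j+\sum_{i=1}^{j-1}\gamma^i\le4\gamma^{j-1}<|M|/\alpha.$$

Apply Lemma 14 to the $h\ell$ middles. ∎

**Proof of Theorem 5.** The poles outside the clique form a hull set, and the other parameters are immediate. For $\sigma\in\{0,1\}^k$, the union $H_\sigma$ of the beads $i$ with $\sigma_i=1$ is a halfspace, since both its borders lie in the clique.

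Choose $\sigma$ uniformly. Independently give each vertex of bead $i$ the label $\sigma_i$ with probability $1/2+\tau$, where $\tau=10\varepsilon$. It suffices to show that every deterministic algorithm with $q\le k/(500\tau^2)$ queries fails with probability greater than $1/3$. Since $n\ge k/\varepsilon^3$, we have $q\le\varepsilon n/4$.

Let $P_\sigma$ be the law of the transcript given $\sigma$, let $\sigma^i$ be $\sigma$ with bit $i$ flipped, and let $q_i$ count the queries to bead $i$. The chain rule gives

$$\mathrm{KL}(P_\sigma\|P_{\sigma^i})\le2\tau\ln\frac{1+2\tau}{1-2\tau}\;\mathbb E_\sigma q_i\le10\tau^2\,\mathbb E_\sigma q_i.$$

Let $f$ be the output. For a vertex $v$ in bead $i$,

$$P_\sigma[f(v)\ne\sigma_i]+P_{\sigma^i}[f(v)=\sigma_i]\ge1-\mathrm{TV}(P_\sigma,P_{\sigma^i}).$$

Average over $\sigma$ and $v$, and apply the inequalities of Pinsker and Jensen:

$$\mathbb E\,d(f,H_\sigma)\ge\frac n2\Big(1-\sqrt{5\tau^2q/k}\Big)\ge0.45n.$$

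Thus $d(f,H_\sigma)\ge0.1n$ with probability at least $0.35/0.9>0.38$.

Condition on a value of $\sigma$ and a transcript for which this holds. Then $f$ and $H_\sigma$ differ on at least $0.09n$ unqueried vertices, whose labels retain their independent distributions. Their contribution $Z$ to $\operatorname{err}(f)-\operatorname{err}(H_\sigma)$ has mean at least $2\tau\cdot0.09n=1.8\varepsilon n$ and variance at most $n$.

The trivial halfspaces give $\operatorname{opt}\le n/2$. Success therefore requires $\operatorname{err}(f)-\operatorname{err}(H_\sigma)\le\varepsilon n/2$, and hence $Z\le\varepsilon n/2+q\le0.75\varepsilon n$. By Chebyshev's inequality this has probability at most $1/(\varepsilon^2n)\le0.005$. The failure probability is at least $0.38\cdot0.995>1/3$. ∎

**Proof of Theorem 1.** The upper bound follows from Theorem 2. Decreasing the graph parameters increases $\Phi$ by at most a constant factor, because $h'\log(n/h')\le h\log(n/h)+h$ for $h'\le h\le n$.

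For the lower bound we treat each term of $\Phi$ separately. The assumptions ensure that all graphs used below have admissible parameters.

- Theorem 3 gives the terms $h$ and $h\omega/\alpha$.
- If a graph has $t$ halfspaces, an $\alpha$-learner must recover each exactly with probability at least $2/3$. A decision tree of depth $q$ has at most $2^q$ outputs, so $2^q\ge2t/3$. The graph of Theorem 3 has at least $2^\omega$ halfspaces, and a path of length $D$ has at least $2D$. This gives the terms $\omega$ and $\log D$.
- Put $\Lambda=\min\{D,\log(n/h)/\log2\alpha\}$. If $\Lambda<24$, then $h\Lambda=O(h)$. Otherwise apply Theorem 4 with $\ell=\lfloor\min\{D/6,\log_{5\alpha}(n/(4h))\}\rfloor\ge\Lambda/6-2\ge\Lambda/12$.
- If $\alpha-1>1/100$, the last term is $O(h)$. Otherwise apply Theorem 5 with $\varepsilon=\alpha-1$. ∎

## Appendix B. Proofs of the Structural Lemmas

**Proof of Lemma 6.** The case $L_1=\{s_1\}$ is trivial. Fix $i\ge2$ and write $C=C_{i-1}$, $L=L_i$ and $s=s_i$. Let $K$ be the set of vertices of $C$ with a neighbour in $L$.

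*Reduction to $K\cup L$.* Since $C_i$ is convex, a subset of $C_i$ is convex in $G[C_i]$ exactly when it is convex in $G$. Apply (F1) in $G[C_i]$. For every component $Z$ of $G[L]$, the set $C_i\setminus Z$ is convex and contains $C$. It cannot also contain $s$, so $s\in Z$. Hence $L$ is connected and $K$ is a nonempty clique.

Let $F=G[K\cup L]$. Subsets of $L$ have the same neighbours in $F$ as in $G[C_i]$. By (F1), for $Z\subseteq L$, the set $V(F)\setminus Z$ is convex in $F$ exactly when $C_i\setminus Z$ is convex in $G$. Thus $L$ is ordered by the size of

$$X_v=\operatorname{conv}_F(K\cup\{v\}),$$

and $X_s=V(F)$. From now on, neighbourhoods are taken in $F$. By (F1):

$(*)$ Every nonempty set $Z$ for which $N(Z)$ is a clique meets $K\cup\{s\}$.

In particular, if $X_u\ne V(F)$, then $V(F)\setminus X_u$ is connected, contains $s$, and has a clique as its neighbourhood.

*Claim.* Let $A,B$ be disjoint connected sets in $F$ with no edge between them. Suppose that $A$ meets $K$, that $s\in B$, and that $N(B)$ is a clique. Then $B\subseteq L$, and every $v\in L\cap(A\cup N(A))$ precedes every $u\in B$.

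To prove the claim, note that $K\subseteq A\cup N(A)$, so $B\subseteq L$. The set $V(F)\setminus B$ is convex and contains $K\cup\{v\}$, so $u\notin X_v$.

Suppose that $v$ belongs to $Z=V(F)\setminus X_u$. A path from $v$ through $A$ to $K$ shows that $N(Z)$ meets $A$. A path in $B$ from $s\in Z$ to $u$ shows that $N(Z)$ meets $B$. This is impossible, because $N(Z)$ is a clique. Therefore $v\in X_u$ and $X_v\subsetneq X_u$, which proves the claim.

*The decomposition.* Complementing $H$ if necessary, assume $s\in H$. Put $H'=H\cap V(F)$ and $A=V(F)\setminus H$. These are complementary halfspaces of $F$. If $A=\emptyset$, take $L^+=L$. Otherwise $A$ meets $K$ by $(*)$. Define

$$B=H'\setminus N(A),\qquad A^\circ=A\setminus N(H').$$

All vertices of $F$ outside $B\cup A^\circ$ belong to $U(H)$.

Each component of $F[B]$ avoids $K$ and has its neighbourhood in the clique $N(A)$. By $(*)$ it contains $s$. So if $B$ is nonempty, it is connected and the claim applies to $A,B$. Since $A\cup N(A)=V(F)\setminus B$, the set $B$ is a suffix of $L$. Put $L^+=B$.

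Each component $A'$ of $F[A^\circ]$ avoids $s$ and has its neighbourhood in the clique $N(H')$. By $(*)$ it meets $K$. Applying the claim to $A',H'$ shows that $A^\circ\cap L$ precedes all of $H\cap L$. If $A^\circ\ne\emptyset$, let $L^-$ be the longest prefix of $L$ that avoids $H$. Otherwise put $L^-=\emptyset$.

The remaining interval $J$ avoids $A^\circ\cup B$, so $J\subseteq U(H)$. This proves assertions 1 and 2. Note also that $J\supseteq L\cap N(A)$.

*Assertion 3.* If $H$ is trivial, or $i$ is smaller than the index of the special strand, then $C_i\subseteq H$ and $A=\emptyset$.

If $i$ is larger than that index, then $C$ meets $H$. The connected set $H\cap C_i$ meets both $C$ and $L$, so it meets $K$. A vertex of $A^\circ\cap K$ would then have a neighbour in $H'$, which is impossible. Since every component of $F[A^\circ]$ meets $K$, we obtain $A^\circ=\emptyset$ and $L^-=\emptyset$.

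If $L$ is special, then $C\cap H=\emptyset$, so $A\ne\emptyset$. The fixed shortest path from $s_1$ to $s$ lies in $C_i$. Its first vertex in $H$ belongs to $L$, and its predecessor belongs to $A$. That vertex is an anchor in $L\cap N(A)\subseteq J$. ∎

**Proof of Lemma 7.** The edges of the depth-first spanning tree that are cut by $H$ form a forest on $U(H)$, so there are at most $2\omega-1$ of them. The traversal crosses each twice. Hence the labels of the $s_i$, in order of first visit, switch at most $\min\{h-1,4\omega-2\}$ times. The prefix of the special strand adds at most two switches. The total is at most $\min\{h+1,4\omega\}\le4k$. ∎

**Proof of Lemma 8.** Let $z$ be a position of $L_i$ that is more than $r+w$ positions from both ends and from the window of $H_0$. Only $O(r+w)$ positions of each strand fail this condition. The labeling $H_0$ is constant on $[z-r-w,z+r+w]$.

Apply Lemma 6 to a halfspace $H$. If $H(z)=H(s_i)$, then all positions from $z+w$ onward have label $H(z)$. Otherwise all positions up to $z-w$ do. In either case, $H(z)\ne H_0(z)$ would give at least $r+1$ disagreements. ∎

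**Proof of Lemma 9.** Let $H,H'$ cross, and let $v\in U(H)$. By complementing, assume $v\in H\cap H'$. The connected set $\overline{H'}$ meets both sides of $H$, so it contains a vertex $u\in N(\overline H)$. Both $u$ and $v$ lie in the clique $N(\overline H)$. Thus $uv$ is an edge cut by $H'$, and $v\in U(H')$. Symmetry gives $U(H)=U(H')$.

A component $Z$ of $G-U(H)$ is incident to no cut edge. Hence $Z\cup N(Z)$ lies on one side of $H$, and $N(Z)$ lies in one border. By (F1), $V\setminus Z$ is convex, so $Z$ contains some $s_i$. ∎

## Appendix C. Analysis of the Learner

### C.1 Proofs of Lemmas 10 and 11

**Proof of Lemma 10.** If $g$ makes $a$ errors on a part of size $m$, polling makes $2a(m-a)/m\le2a$ errors there in expectation. ∎

**Proof of Lemma 11.** Let $g^*$ be the sharpening of $H^*$, so that $\operatorname{err}(g^*)\le\eta:=\operatorname{opt}+w$. If $D\le\log_\beta(n/h)$, the partition has at most $h(D+1)$ parts, and $g^*$ is constant on each. Lemma 10 and Markov's inequality finish this case. Assume now that $D>\log_\beta(n/h)$.

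*Queries.* By concavity, step 1 costs at most

$$2\sum_i(1+\log_\beta|L_i|)\le2h+2h\log_\beta(n/h).$$

Every round of the search either halves $P$ or lowers the scale. So step 2 costs $O(1+\log D+\log_\beta n)$, and $\log_\beta n\le\log_\beta(n/h)+h$. Step 3 costs at most $h+2$.

*Error.* Let $\delta^*$ be the smallest scale that is at least $500\operatorname{opt}$. Then

$$250\eta\le\delta^*\le500(w+\beta\operatorname{opt}).$$

We show that, with probability at least $0.95$, some labeling of error at most $\eta+4\delta^*$ is constant on the polled parts. Lemma 10 and Markov's inequality with factor 20 then give the result.

If there is no special strand, or one value of $g^*$ occurs fewer than $\delta^*$ times on it, then a labeling constant on every strand has error at most $\eta+\delta^*$. So assume that both values occur at least $\delta^*$ times there.

The special strand fails to fire at scale $\delta^*$ with probability at most $\eta/\delta^*$. Any other strand can fire only if a query hits an error of $g^*$. The probability that this happens at some scale $\delta\ge\delta^*$ is at most

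$$\sum_{\delta\ge\delta^*}\frac{2\eta}{\delta}\le\frac{4\eta}{\delta^*}.$$

Outside these events, the special strand is selected.

Consider the run of the search in which $g^*$, after complementing if necessary, is 0 before its anchor $p$ and 1 from $p$ onward. At a fixed scale $\delta$, any two medians used are more than $\delta$ apart. So the left sampling intervals at this scale are pairwise disjoint, as are the right ones. Along every execution, the conditional probabilities of hitting an error of $g^*$ at this scale therefore sum to at most $2\eta/\delta$. With probability at least $1-4\eta/\delta^*$, no error is hit at any scale $\delta\ge\delta^*$.

On that event, $p$ remains in $P$ through scale $\delta^*$, which must therefore end with the third outcome. The median at that moment, and all later medians, are within $4\delta^*$ of $p$. Moving the switch of $g^*$ to the returned anchor gives the required labeling. The total failure probability is at most $9\eta/\delta^*<0.05$. ∎

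### C.2 Proof of Proposition 12

*Queries and time.* Step 1 costs $O(h\omega)$ queries in addition to COARSE, and (M2) costs $O(hk)$. For a segment $S$, rule (M3) tests $O(\min\{D,1+\log|S|\})$ distinct sets. Since $\log|S|\le\log(n/h)+h|S|/n$, the total is $O(h+h\min\{D,\log(n/h)\})$. Step 3 costs $O(h\omega+k/\varepsilon^2)$.

The minimization in step 3 tries all intervals and uses dynamic programming for each. If $k/\varepsilon^2>n$, we simply query all of $V$ instead. The running time is thus polynomial.

Condition on the success of COARSE. By Lemma 7, the sharpening $g^*$ of $H^*$ is a feasible choice for $g_0$. The triangle inequality gives

$$e(T)\le2\operatorname{err}(f)+\operatorname{err}(g^*)=O(\operatorname{opt}+\omega).$$

*The marked set is small.* Rule (M1) marks $O(h\omega)$ vertices.

Among the runs marked by (M2), take a minimal subfamily with the same union. As runs are intervals, it covers each segment at most twice. The union therefore has size at most $8\hat e(T)$, whose expectation is $8e(T)$.

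Rule (M3) marks a tested set $Y$ with probability at most $\binom{128}{2}(e(Y)/|Y|)^2$. Summing over the regular prefixes of a segment $S$,

$$\sum_Y\frac{e(Y)^2}{|Y|}\le\sum_{2^j\le e(S)}2^j+\sum_{2^j>e(S)}\frac{e(S)^2}{2^j}+e(S)\le5e(S).$$

The same holds for suffixes, so (M3) marks $O(e(T))$ vertices in expectation. By Markov's inequality there is an absolute constant $c_2$ such that, with probability at least $0.9$,

$$|R|\le c_2(\operatorname{opt}+h\omega).\tag{1}$$

*The marked set suffices.* We claim that, with probability at least $0.98$, there are a labeling $g$ of $T$ and an interval $J'\subseteq R$ of size at most $w$ such that:

- $g$ has at most $3b+8$ switches;
- $g=g_0$ outside $R$;
- $g$ makes at most $\operatorname{opt}$ errors on $T\setminus J'$.

Let $J$ be the intersection of $T$ with the special window of $H^*$, or the empty set if there is no special strand. All other windows were deleted in step 1, by Lemma 6. Hence $H^*=g^*$ on $T\setminus J$.

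The set $T\setminus J$ consists of whole segments and at most two *stubs*: the remainders, just before and just after $J$, of segments that meet $J$. Both $g_0$ and $H^*$ are constant on each of these pieces, and each has at most $b$ switches on $T\setminus J$. Their disagreement set there is therefore a disjoint union of at most $b+2$ runs and at most two stubs.

Obtain $g$ by flipping $g_0$ on each such run or stub $X$ with $e(X)>|X|/2$. Then $g$ has at most $b+2(b+4)=3b+8$ switches. On each of these runs and stubs it is the better of $g_0$ and $H^*$, and elsewhere on $T\setminus J$ it equals $H^*$.

For a run $X$, the estimate $\hat e(X)$ is unbiased with variance at most $|X|^2/(1600(b+2))$. By Chebyshev's inequality and a union bound, (M2) marks all flipped runs with probability at least $0.99$.

Stubs of size at most $2w$ are marked by (M1). Now let $X$ be a stub of a segment $S$ with $|X|>2w$ and $e(X)\ge|X|/4$. The anchor in the special window yields a tested set $Y$ with

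$$X\cup(J\cap S)\subseteq Y,\qquad|Y|\le2(|X|+2w)\le4|X|.$$

Thus $e(Y)\ge|Y|/16$, and $Y$ is left unmarked by (M3) with probability at most $9(15/16)^{127}<0.003$. So with probability at least $0.98$, all flipped runs and all such sets $Y$ are marked. On this event, $g=g_0$ outside $R$.

If $J\subseteq R$, take $J'=J$. Otherwise $J$ has a vertex not marked by (M1). Then $J$ lies inside one segment, and both stubs have more than $2w$ vertices. Since $H^*$ takes opposite values on the two stubs, it disagrees with $g_0$ on one of them, say $X$. We must have $e(X)<|X|/4$, since otherwise $J$ would be marked. Hence $g$ makes

$$|X|-2e(X)>w\ge|J|$$

fewer errors than $H^*$ on $X$. This pays for all errors of $g$ on $J$, and we can take $J'=\emptyset$. The claim follows.

*The correction.* If $|R|\le2c_2h\omega$, the only errors of the output are those of $g$ outside $R$. There are at most $\operatorname{opt}$ of them.

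Otherwise (1) gives $|R|\le2c_2\operatorname{opt}$. Consider the loss sets $\{v\in R\setminus\hat J:\hat g(v)\ne y(v)\}$, over all pairs allowed in step 3. On each of $y^{-1}(0)$ and $y^{-1}(1)$, a loss set is the trace of a union of $O(k)$ intervals. The family thus has VC dimension $O(k)$.

Apply (F5) with $\gamma=\varepsilon/(4c_2)$. The pair $(g|_R,J')$ is allowed, so with probability at least $0.9$ the output has error at most

$$\operatorname{opt}+2\gamma|R|\le(1+\varepsilon)\operatorname{opt}.$$

The total failure probability is at most $0.1+0.1+0.02+0.1<1/3$. ∎

### C.3 Proof of Proposition 13

The case $n\le6r_0$ costs $O(\omega)$ queries, so assume $n>6r_0$.

*Queries and time.* If $\mathcal B$ is empty, so is $R$. Otherwise apply Lemma 8 to any member of $\mathcal B$ with radius $2r$. Since $r=O(\omega)$, this gives $|R|=O(h\omega)$, so step 3 costs $O(1+h\omega/\beta)$. By Lemma 9, step 4 costs $O(h+\omega)$. Together with (F3), Lemma 11 and $\beta=\Theta(\alpha)$, this gives $O(\Phi)$ queries.

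Using (F4), we can decide whether some member of $\mathcal B$ takes prescribed values on given vertices. Give each prescribed label multiplicity $n+1$, label every other vertex once according to $f'$, and check the returned halfspace. This test computes $R$. Prescribing zeros greedily, vertex by vertex, then yields $H_-$, and prescribing ones greedily yields $H_+$.

*The three partitions.* We show that every member of $\mathcal B_v$ is constant on the parts of one of the partitions in step 4.

Any two members of $\mathcal B_v$ both give $v$ the label $1-f'(v)$. The label $f'(v)$ occurs more than $2r$ times in $f'$, so they also both give some vertex the label $f'(v)$. Hence they intersect and their union is not $V$. They are therefore nested or crossing.

If $H\in\mathcal B_v$ crosses $H_-$ or $H_+$, Lemma 9 shows that it is constant on the parts of the second or third partition. Otherwise minimality and maximality give $H_-\subseteq H\subseteq H_+$, and $H$ is constant on the parts of the first.

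*Error.* Condition on the success of COARSE. We show that, outside a further event of probability at most $0.02$, some candidate has expected error at most $2c_1\beta\operatorname{opt}$.

If $\operatorname{opt}=0$, take $f_0$. If $\beta\operatorname{opt}\ge\omega$, take $f$. Otherwise $1\le\operatorname{opt}<\omega/\beta$, so $d(f,H^*)\le r_0$ and $H^*\in\mathcal B$. Let $\Delta=H^*\triangle f'\subseteq R$. If $|\Delta|\le\beta\operatorname{opt}$, then $\operatorname{err}(f')\le(\beta+1)\operatorname{opt}$, and we take $f'$.

In the remaining case, $f'$ has at least $(\beta-1)\operatorname{opt}$ errors in $R$, and at most $\operatorname{opt}$ of them lie outside $\Delta$. If step 3 finds an error, that error is uniform among those in $R$. Since $\beta\ge100$, the probability that step 3 does not return a vertex of $\Delta$ is at most

$$\exp\big(-5(\beta-1)/\beta\big)+\frac1{\beta-1}<0.02.$$

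When $v\in\Delta$, we have $H^*\in\mathcal B_v$. By Lemma 10, one of the three polls then has expected error at most $2\operatorname{opt}$.

Every candidate is constant on the parts in step 5. By Lemma 10, the output has conditional expected error at most $4c_1\beta\operatorname{opt}$. By Markov's inequality, its error is at most $40c_1\beta\operatorname{opt}\le\alpha\operatorname{opt}$ with conditional probability at least $0.9$. The total failure probability is at most $0.1+0.02+0.1<1/3$. ∎
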